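\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\km}{\kappa_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance-Reduced Local Methods:\\ Unified Acceleration and Optimal Complexity}
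\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a unified convergence theorem for accelerated local methods on finite sums and expectations of smooth convex losses. Compared with the theory of Gorbunov, Hanzely and Richt\'arik, the cost of local sampling noise drops by the square root of the condition number, the cost of heterogeneity no longer depends on smoothness, and the speedup from parallelism is kept. For $n$ workers with $m$ losses each, $\tau\le m$ steps per round and $\zeta$-heterogeneous data, we need
\[
\tO\left(m+\sqrt{\frac{m\Lm}{n\mu}}+\min\left\{\tau\sqrt{\frac L\mu},\ \frac{\tau\zeta}{\sqrt{\mu\eps}}+\sqrt{\frac{\tau\Lm}{\mu}}\right\}\right)
\]
iterations. This can be polynomially smaller than the complexity of both the minibatch and the single-machine versions of accelerated variance reduction. A lower bound for all randomized algorithms matches it up to logarithms whenever $nm\ge\Lm/\mu$ or $n\ge m^2/\tau^2$. We obtain analogous matching bounds for expectations, under full participation and under partial participation in a large population.
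\end{abstract}

\section{Introduction}

We study $n$ workers that cooperate through a server to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\avg f_i(x).
\end{equation}
The objective of worker $i$ is either an expectation,
\begin{equation}\label{eq:exp}
f_i(x)=\EE_{\xi\sim\mathcal D_i}[f_\xi(x)],
\end{equation}
or a finite sum,
\begin{equation}\label{eq:sum}
f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x),
\end{equation}
in which case $\mathcal D_i$ is the uniform distribution on its $m$ losses. In one \emph{iteration}, each active worker evaluates at most one gradient of one of its losses. A \emph{round} consists of $\tau$ iterations followed by communication. In each round a uniformly random set of $S$ workers is active, and $S=n$ unless stated otherwise. We count the iterations $K$ needed to find $\hat x$ with $\EE[f(\hat x)]-f(x^*)\le\eps$, where $x^*$ minimizes $f$.

Let the $f_i$ be $L$-smooth and $\mu$-strongly convex, and let the losses be convex and $\Lm$-smooth. Let $\zeta$ bound the dissimilarity of the gradients $\nabla f_i$ (Assumption~\ref{ass:zeta}), and put $\sigma_*^2=\avg\EE_{\xi\sim\mathcal D_i}\|\nabla f_\xi(x^*)-\nabla f_i(x^*)\|^2$. All rates below are expressed through
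\begin{equation}\label{eq:params}
\kappa=\frac L\mu,\qquad \km=\frac{\Lm}{\mu},\qquad N=\km+\frac{\sigma_*^2}{\mu\eps},\qquad Z=\frac{\zeta}{\sqrt{\mu\eps}}.
\end{equation}
In the \emph{weakly convex case} the $f_i$ are only convex, $\|x^0-x^*\|\le R_0$ and $\eps\le LR_0^2$. There we read \eqref{eq:params} with $\mu=\eps/R_0^2$.

\paragraph{Unified theory of local methods.}
Gorbunov, Hanzely and Richt\'arik \cite[Thm.~2.1]{GHR} proved one theorem that covers {\tt Local-SGD}, {\tt SCAFFOLD} \cite{scaffold}, and their variance-reduced methods {\tt Local-SVRG} and {\tt S-Local-SVRG}. Their analysis charges $L$ times the squared distance between the local iterates at every step. Consequently, $\kappa$ multiplies every term that pays for local steps (Table~\ref{tbl:rates}). They left acceleration, local proximal methods and partial participation open.

\paragraph{Acceleration.}
{\tt ProxSkip} \cite{proxskip} and its variance-reduced extension \cite{proxskipvr} showed that local steps can accelerate communication, down to $\tO(\sqrt\kappa)$ rounds. Accelerated minibatch methods \cite{lan,WS21,katyusha} reach this number of rounds without local steps. If all $f_i$ coincide, one can also run an accelerated method on a single worker. Woodworth et al.\ \cite{WBSS} proved that, for identical data and an oracle with bounded variance, the better of these two baselines is optimal up to logarithms. In that model one can exploit parallelism or local computation, but not both.

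\paragraph{Similar data.}
Evaluating the same loss repeatedly, as variance reduction does, can avoid this obstruction. Lee et al.\ \cite{lee} need $\tO(1+\sqrt{\km/m})$ rounds when the data are allocated at random; see also \cite{WWS}. The closest recent result is due to Novoselov et al.\ \cite{novoselov}. With repeated access to losses that all share a minimizer, they obtain the minimax complexity $\km/n+\min\{\tau\sqrt\kappa,\sqrt{\tau\km}\}$. Our bound for expectations reduces to theirs at $\zeta=\sigma_*=0$, up to logarithms.

For $\zeta>0$ in the weakly convex case, heterogeneity costs $\sqrt\kappa Z$ rounds in the analysis of {\tt Local-SGD} in \cite{WPS}. It costs $Z^2$ rounds, with no speedup in $n$, in \cite{patel}, and $\min\{\sqrt\kappa,\sqrt{\kappa Z}\}$ rounds for {\tt FedChain} with sufficiently long local loops \cite{fedchain}.

\subsection{Our Contributions}

\noindent$\bullet$ {\bf A unified accelerated theorem.}
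Theorem~\ref{thm:main} covers any local solver and any shift, possibly biased, that satisfies a parametric assumption at the single point $x^*$. It allows partial participation, and $L$ does not appear in it.

\smallskip\noindent$\bullet$ {\bf A faster method for finite sums.}
Theorem~\ref{thm:sum} replaces the terms $\sqrt{\tau\kappa\km}+\tau\kappa Z^2$ of {\tt Local-SVRG} by $\tau+\sqrt{\tau\km}+\tau Z$, and the term $\km/n$ by $\sqrt{m\km/n}$. For example, let $\km=\kappa$, $m=\kappa^{2/3}$ and $n=\tau=Z=\kappa^{1/3}$. Our bound is $\tO(\kappa^{2/3})$. The best bound in \cite{GHR} for a variance-reduced implementable method is at least $\kappa$, and that of {\tt S-Local-SVRG} is $\kappa^{4/3}$. Minibatch {\tt Katyusha} gives $\kappa^{5/6}$, and so does single-machine {\tt Katyusha} even for identical data.

\smallskip\noindent$\bullet$ {\bf A faster method for expectations.}
In Theorem~\ref{thm:exp}, the noise $\sigma_*^2$ occurs only divided by the number of active workers, and heterogeneity costs an additive $Z$ rounds under full participation. The workers keep no state between rounds.

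\smallskip\noindent$\bullet$ {\bf Lower bounds.}
Theorem~\ref{thm:lower} shows that both complexities are optimal up to logarithms in the ranges given in Section~\ref{sec:lower}.

\paragraph{Scope.}
We require convex smooth losses that can be evaluated repeatedly. These are the hypotheses of the variance-reduced results in \cite{GHR}. Their general theorem also allows quasi-convex $f_i$ and oracles with only bounded variance. We do not cover those cases, and by \cite{WBSS} our rates cannot hold for such oracles.

\paragraph{Notation.}
We write $\Delta(x)=f(x)-f(x^*)$ and $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. For $\bx=(x_1,\dots,x_n)$ we put $\bar x=\avg x_i$, $\|\bx\|^2=\avg\|x_i\|^2$ and $V(\bx)=\avg\|x_i-\bar x\|^2$. Also $\bx^*=(x^*,\dots,x^*)$. The symbol $\tO$ hides absolute constants and powers of $\log(2\km)$ and $\log(2+\Delta(x^0)/\eps)$. Constants are not optimized.

\begin{table}[t]
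\centering\small
\caption{Iteration complexities, without constants, logarithms and the cost $\tau$ of a single round. The rows from \cite{GHR} are for the strongly convex case, with $\tau\ge2$, communication probability $1/\tau$ where applicable, and expected smoothness constant $\Lm$.}
\label{tbl:rates}
\medskip
\begin{tabular}{lll}
\toprule
Method & Complexity & Setting\\
\midrule
{\tt Local-SVRG} \cite{GHR} & $m+\km/n+\sqrt{\tau\kappa\km}+\tau\kappa Z^2$ & \eqref{eq:sum}\\
{\tt S-Local-SVRG} \cite{GHR} & $m+\km/n+\tau\sqrt{\kappa\km}$ & \eqref{eq:sum}\\
Minibatch {\tt Katyusha} \cite{katyusha} & $m+\sqrt{m\km/n}+\tau\sqrt\kappa$ & \eqref{eq:sum}\\
Single-machine {\tt Katyusha} & $m+\sqrt{m\km}$ & \eqref{eq:sum}, $\zeta=0$\\
{\bf Theorem~\ref{thm:sum}} & $m+\sqrt{m\km/n}+\min\{\tau\sqrt\kappa,\tau Z+\sqrt{\min\{\tau,m\}\km}\}$ & \eqref{eq:sum}\\
\midrule
{\tt Local-SGD} \cite{GHR} & $N/n+\sqrt{\tau\kappa N}+\tau\kappa Z^2$ & \eqref{eq:exp}\\
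{\tt SS-Local-SGD} \cite{GHR} & $N/n+\sqrt{\tau\kappa N}+\tau\kappa$ & \eqref{eq:exp}\\
Accelerated minibatch {\tt SGD} & $N/n+\tau\sqrt\kappa$ & \eqref{eq:exp}\\
{\bf Theorem~\ref{thm:exp}} & $N/n+\min\{\tau\sqrt\kappa,\tau Z+\sqrt{\tau\km}\}$ & \eqref{eq:exp}\\
{\bf Theorem~\ref{thm:exp}} & $(N+\tau Z^2)/S+\min\{\tau\sqrt\kappa,\tau Z+\sqrt{\tau\km}\}$ & \eqref{eq:exp}, $S<n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Framework}\label{sec:framework}

We begin with the assumptions on the problem.

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
Every loss $f_\xi$ is convex and $\Lm$-smooth. Every $f_i$ is $L$-smooth and $\mu$-strongly convex, where $0<\mu\le L\le\Lm$. Moreover, $\sigma_*<\infty$.
\end{assumption}

For finite sums we may and do assume $\Lm\le mL$, since $D_{f_{ij}}\le mD_{f_i}$.

\begin{assumption}[$\zeta$-heterogeneity]\label{ass:zeta}
For some $\zeta\in[0,\infty]$ and all $x$,
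\[
\avg\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
If $S<n$, we require $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for every $i$ and $x$, as in \cite{fedchain}.
\end{assumption}

Our methods run in \emph{stages}. At the start of a stage, worker $i$ has a point $x_i$ and a \emph{shift} $c_i$, which assigns a vector $c_i(\xi)$ to each sample. Both stay fixed during the stage. A \emph{local model} is the random function
\begin{equation}\label{eq:model}
\varphi_i(x)=\frac1b\sum_{j=1}^b\big(f_{\xi_j}(x)-\ip{c_i(\xi_j)}{x}\big),\qquad \xi_1,\dots,\xi_b\sim\mathcal D_i\ \text{independent}.
\end{equation}
Given a point $y$, let $\pi_i$ minimize $\varphi_i+\frac\lambda2\|\cdot-y\|^2$. To \emph{solve the model at $y$} means to run any local method from $x_i$ that returns $\tilde\pi_i$ with
\begin{equation}\label{eq:solver}
\EE\|\tilde\pi_i-\pi_i\|^2\le\eta\|x_i-\pi_i\|^2,\qquad \eta=\frac{10^{-9}\mu^2}{(\Lm+\lambda)^2}.
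\end{equation}
Here the expectation is over the randomness of the solver. Algorithm~\ref{alg:stage} describes one stage.

\begin{algorithm}[t]
\caption{One stage}\label{alg:stage}
\begin{algorithmic}[1]
\Require points $x_1,\dots,x_n$, shifts $c_1,\dots,c_n$, parameters $\lambda,b,q,T$
\State $w^0=z^0=\bar x$, \quad $\gamma=10^5/(42\mu T^2)$
\For{$k=0,\dots,T-1$}
\State $y^k=\frac{k}{k+2}w^k+\frac2{k+2}z^k$
\State Each active worker draws $q$ fresh models and solves them at $y^k$
\State $g^k=\lambda\,(y^k-\text{mean of all returned points})$
\State $z^{k+1}=z^k-\gamma(k+1)g^k$, \quad $w^{k+1}=\frac{k}{k+2}w^k+\frac2{k+2}z^{k+1}$
\EndFor
\State In one more round, each active worker solves a fresh model at $w^T$ and calls the result $x_i^+$
\end{algorithmic}
\end{algorithm}

Put $P=nq$ if $S=n$, and $P=S$ otherwise. For finite sums with $S=n$ we also allow the \emph{exact models} $\varphi_i=f_i$, with $q=1$. For these, $1/b$ and $1/P$ are read as $0$. We always require
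\begin{equation}\label{eq:cond}
\lambda\ge\max\Big\{\mu,\frac{6\Lm}{b}\Big\},\qquad T\ge10^6\Big(\sqrt{\frac\lambda\mu}+\frac{\lambda}{P\mu}\Big).
\end{equation}

The method {\tt A-Local-Prox} repeats the stage. In stage $t$ it sets $x_i=x^t$ for all $i$, chooses shifts, and lets $x^{t+1}$ be the mean of the outputs $x_i^+$. Let $\varphi_i^t$ denote a model of stage $t$, and let $\EE_t$ be the expectation given $x^t$ and the shifts.

\begin{assumption}[Key parametric assumption]\label{ass:key}
There are $A,A',D_1,D_1'\ge0$ such that, for all $t$,
\begin{align}
\avg\EE\|\nabla\varphi_i^t(x^*)\|^2&\le A\,\EE\Delta(x^t)+D_1,\label{eq:key1}\\
\EE\Big\|\avg\EE_t\big[\nabla\varphi_i^t(x^*)\big]\Big\|^2&\le A'\,\EE\Delta(x^t)+D_1'.\label{eq:key2}
\end{align}
\end{assumption}

Inequality \eqref{eq:key1} measures how far $x^*$ is from being stationary for the individual models. Inequality \eqref{eq:key2} measures the bias of the shifts. If the shifts have mean zero on average over the workers, which is the unbiasedness condition of \cite{GHR}, then $A'=D_1'=0$.

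\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:key} and condition \eqref{eq:cond} hold, and let $\lambda\ge540A$ and $A'\le\mu/3240$. Then {\tt A-Local-Prox} satisfies, for all $t\ge0$,
\[
\EE\Delta(x^t)\le2^{-t}\Delta(x^0)+\frac{4\zeta^2+216D_1}{\lambda}+\frac{1296D_1'}{\mu}.
\]
\end{theorem}

Taking $\lambda=10^3\mu H$, with $H$ as below, gives the following complexity.

\begin{corollary}
Let Assumptions~\ref{ass:smooth}--\ref{ass:key} hold with $A'\le\mu/3240$ and $D_1'\le\mu\eps/4000$. Put
\[
H=1+\frac{A+\Lm/b}{\mu}+\frac{\zeta^2+D_1}{\mu\eps}.
\]
Then accuracy $\eps$ is reached after $\cO\big((\sqrt H+H/P)\log(2+\Delta(x^0)/\eps)\big)$ server steps.
\end{corollary}

\begin{remark}
The proximal point of a sampled model is a biased estimate of the proximal point of $f_i$. Averaging over workers does not remove this bias, and accelerated methods normally accumulate it. With frozen shifts, however, the biased direction is in expectation the gradient of one fixed convex function, the mean Moreau envelope of the models. We therefore pay for the bias once per stage. Acceleration on averaged envelopes appears in \cite{graph} for Lipschitz losses, and related uses of envelopes appear in \cite{fedexprox}. What we need in addition is that minimizing the envelope makes progress on $f$ even when $\lambda\ll L$. This follows from the two lemmas of the next section.
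\end{remark}

\section{Data Similarity and Local Loop}\label{sec:data}

\paragraph{Data similarity.}
We measure progress through the penalized objective of \cite{mixture} and its Bregman distance:
\[
\Phi(\bx)=\avg f_i(x_i)+\frac\lambda2V(\bx),\qquad
D_\Phi(\bx,\bp)=\avg D_{f_i}(x_i,p_i)+\frac\lambda2V(\bx-\bp).
\]
Heterogeneity enters when we return from $\Phi$ to $f$.

\begin{lemma}\label{lem:consensus}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:zeta}, every $\bx$ satisfies
\[
f(\bar x)\le\Phi(\bx)+\frac{\zeta^2}{2\lambda},\qquad \Delta(\bar x)\le D_\Phi(\bx,\bx^*)+\frac{2\zeta^2}{\lambda}.
\]
If $S<n$, the second bound also holds with $\avg\Delta(x_i)$ on the left.
\end{lemma}

\paragraph{Reusing samples.}
A worker makes several passes over its $b$ samples and could overfit them. The next lemma shows that this costs only a constant factor when $\lambda b\ge6\Lm$. Its proof is a replace-one stability argument \cite{BE} of the kind known for smooth losses \cite{LY}. Stability was applied to minibatch proximal steps in \cite{WWS}.

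\begin{lemma}\label{lem:stability}
Let $(\ell_j,e_j)$, $j=1,\dots,b$, be i.i.d.\ pairs, where $\ell_j\ge0$ is a convex $\Lm$-smooth function with $\ell_j(0)=0$ and $e_j$ is a square-integrable vector. Let $\hat\ell$ and $\hat e$ be their averages, and let $\ell=\EE\ell_1$. Fix $u$, and let $v$ minimize $\hat\ell(v)+\ip{\hat e}{v}+\frac\lambda2\|v-u\|^2$. If $\lambda b\ge6\Lm$, then
\[
\EE\,\ell(v)\le3\,\EE\,\hat\ell(v)+\frac1\lambda\EE\|\hat e\|^2 .
\]
\end{lemma}

\paragraph{Local loop.}
The local subproblem is $\lambda$-strongly convex and $(\Lm+\lambda)$-smooth. By Fact~\ref{fact:katyusha}, {\tt Katyusha} therefore achieves \eqref{eq:solver} with
\begin{equation}\label{eq:localcost}
\cO\left(\Big(b+\sqrt{\frac{b\Lm}{\lambda}}\Big)\log\frac{\Lm+\lambda}{\mu}\right)
\end{equation}
gradient evaluations. For exact models, $b$ is replaced by $m$ here. For sampled models, \eqref{eq:cond} makes the cost nearly linear in $b$. All complexities below count these evaluations, so no proximal oracle is assumed.

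\section{Local Shifts}\label{sec:shifts}

We use three shifts. They correspond to the local directions of {\tt Local-SGD}, {\tt S-Local-SVRG} and {\tt Local-SVRG} in \cite{GHR}. A \emph{pooled gradient} at $x$ is the mean of $\tau$ fresh stochastic gradients at $x$ from each active worker. It takes one round to compute.

\smallskip
\noindent Case I: $c_i(\xi)=0$.

\noindent Case II: $c_i(\xi)=\nabla f_\xi(x^t)-h^t$, where $h^t$ is the mean of $r$ independent pooled gradients at $x^t$.

\noindent Case III (finite sums, $S=n$): $c_i(\xi)=\nabla f_\xi(x_i)-\nabla f_i(x_i)$.

\begin{lemma}\label{lem:shifts}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:zeta} hold. In Case I, Assumption~\ref{ass:key} holds with $A=A'=D_1'=0$ and $D_1=\zeta^2+\sigma_*^2/b$. In Case II it holds with
\[
A'=\frac{4\Lm}{S\tau r},\qquad D_1'=\frac{2\sigma_*^2}{S\tau r}+\frac{\zeta^2}{Sr}\one_{S<n},\qquad A=\frac{2\Lm}b+A',\qquad D_1=4\zeta^2+D_1'.
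\]
\end{lemma}

In Case III we do not average between stages. The stages then minimize $\Phi$ at a linear rate, whatever the heterogeneity.

\begin{lemma}\label{lem:linear}
Let Assumption~\ref{ass:smooth} and condition \eqref{eq:cond} hold, and let $\lambda b\ge2160\Lm$. In Case III, one stage gives
\[
\EE\Phi(\bx^+)-\min\Phi\le\tfrac15\big(\Phi(\bx)-\min\Phi\big).
\]
\end{lemma}

\section{Special Cases}\label{sec:special}

Both theorems of this section hold under Assumptions~\ref{ass:smooth} and~\ref{ass:zeta}, and also in the weakly convex case. The first entry of each minimum is the known minibatch rate. The second entry is the improvement.

\smallskip\noindent$\bullet$ {\bf Finite sums.}
For $\tau<m$ we run the stages of Case III inside an accelerated proximal point loop \cite{frostig,catalyst}. This loop is applied to $\Phi$, so the error $\zeta^2/\lambda$ is incurred only once, at the end. For $\tau\ge m$ we use exact models. In that regime the method is close to the accelerated methods for $\Phi$ in \cite{hanzely}, whose local cost $\sqrt{m\km}$ does not improve with $n$.

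\begin{theorem}\label{thm:sum}
For finite sums \eqref{eq:sum} with $S=n$, accuracy $\eps$ is reached in
\[
K=\tO\left(\tau+m+\sqrt{\frac{m\km}{n}}+\min\Big\{\tau\sqrt\kappa,\ \tau Z+\sqrt{\min\{\tau,m\}\,\km}\Big\}\right)
\]
iterations.
\end{theorem}

\noindent$\bullet$ {\bf Expectations and partial participation.}
Here we use {\tt A-Local-Prox} with the shift of Case II. An active worker needs only $x^t$, $h^t$ and the current query point, and the server provides all three.

\begin{theorem}\label{thm:exp}
For expectations \eqref{eq:exp} with $1\le S\le n$, accuracy $\eps$ is reached in
\[
K=\tO\left(\tau+\frac{N+\tau Z^2\one_{S<n}}{S}+\min\Big\{\tau\sqrt\kappa,\ \tau Z+\sqrt{\tau\km}\Big\}\right)
\]
iterations.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We allow any algorithm of the following kind. A query of a worker consists of a point and one of its own losses, and returns the value and the gradient. Under \eqref{eq:exp} the loss may be newly drawn or drawn earlier. Under \eqref{eq:sum} it may have any index. A query may depend on a shared random seed, on all answers from earlier rounds, and on the worker's own answers in the current round. The output may depend on everything. The number $K$ of iterations is a positive multiple of $\tau$, and the dimension is unrestricted.

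\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $64\le\kappa\le\km$, in the strongly or the weakly convex case. Suppose that an algorithm reaches accuracy $\eps$ in $K$ iterations on every problem obeying the given parameter bounds. There is an absolute constant $c>0$ such that the following holds.
\begin{itemize}
\item[(a)] For finite sums with $S=n$, $\km\le m\kappa$ and no bound on $\sigma_*$,
\[
K\ge c\left(\tau+m+\frac{1}{\log(2n)}\min\Big\{\tau\sqrt\kappa,\ \tau Z+\sqrt{\min\{\tau,m\}\,\km}\Big\}\right).
\]
\item[(b)] For expectations, if the bound on the noise satisfies $\sigma_*^2\ge\Lm\eps$,
\[
K\ge c\left(\tau+\frac{N+\tau Z^2\one_{n\ge Z^2}}{S}+\frac{1}{\log(2S)}\min\Big\{\tau\sqrt\kappa,\ \tau Z+\sqrt{\tau\km}\Big\}\right).
\]
\end{itemize}
\end{theorem}

Part (a) matches every term of Theorem~\ref{thm:sum} except $\sqrt{m\km/n}$. That term is at most $m$ if $nm\ge\km$. It is at most the minimum in (a) if $n\ge m^2/\tau^2$, because $\km\le m\kappa$. In both cases Theorem~\ref{thm:sum} is optimal up to logarithms. By part (b), so is Theorem~\ref{thm:exp} when $\eps\le\sigma_*^2/\Lm$ and either $S=n$ or $n\ge Z^2$.

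\section{Conclusions and Future Work}

With repeated access to smooth convex losses, local steps, acceleration and parallelism can be used together, and the costs of sampling and heterogeneity add. Several questions remain. We do not know whether $\sqrt{m\km/n}$ is necessary for nearly identical objectives when $n<\min\{\km/m,\,m^2/\tau^2\}$. Partial participation with $n<Z^2$ should benefit from workers that keep a state. Finally, our methods use nested loops, large constants and known problem parameters, and we have not tested them numerically.

\appendix
\part*{Appendix}

Standard inequalities and the two cited results that we use are in Appendix~\ref{app:facts}. The analysis of the server recursion is in Appendix~\ref{app:tech}.

\section{Proofs for Section~\ref{sec:framework}}

We first analyze one stage against an arbitrary reference point. Under partial participation we define $x_i^+$ for every worker, as the point it would return if it were active in the last round.

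\begin{lemma}\label{lem:stage}
Let Assumption~\ref{ass:smooth} and condition \eqref{eq:cond} hold. Fix the input $\bx$, the shifts and a point $\bp$, with $p_1=\dots=p_n$ if $S<n$. Put
\[
\hat e_i=\nabla\varphi_i(p_i)+\lambda(p_i-\bar p),\qquad \cV=\avg\EE\|\hat e_i\|^2,\qquad \cV'=\Big\|\avg\EE\hat e_i\Big\|^2 ,
\]
and suppose that $\cV<\infty$. Then
\[
\EE D_\Phi(\bx^+,\bp)\le\frac1{10}D_\Phi(\bx,\bp)+\frac{108\cV}{\lambda}+\frac{648\cV'}{\mu}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma=D_\Phi(\bx,\bp)$. Strong convexity gives $\|\bar x-\bar p\|^2\le\|\bx-\bp\|^2\le2\Gamma/\mu$.

\emph{Step 1: the envelope.}
Let $\hat\ell_i(v)=D_{\varphi_i}(p_i+v,p_i)$, and let $\ell_i(v)=D_{f_i}(p_i+v,p_i)$ be its mean. For $y=\bar p+u$, expanding the square shows that $\pi_i=p_i+v_i$, where $v_i=v_i(u)$ attains the $i$-th minimum in
\[
\cM(u)=\avg\EE\min_v\Big\{\hat\ell_i(v)+\ip{\hat e_i}{v}+\frac\lambda2\|v-u\|^2\Big\}.
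\]
As a mean of Moreau envelopes, $\cM$ is convex and $\lambda$-smooth, with $\nabla\cM(u)=\lambda(u-\avg\EE v_i)$. Choosing $v=0$ gives $\cM(0)\le0$.

\emph{Step 2: a lower bound on the envelope.}
Define
\[
Q(u)=\avg\EE\Big[\ell_i(v_i)+\frac\lambda2\|v_i-u\|^2\Big].
\]
Since $\ell_i(v)\ge\frac\mu2\|v\|^2$ and $\lambda\ge\mu$, we have $Q(u)\ge\frac\mu4\|u\|^2$. Young's inequality gives
\[
\ip{\hat e_i}{v_i}\ge\ip{\hat e_i}{u}-\frac1\lambda\|\hat e_i\|^2-\frac\lambda4\|v_i-u\|^2 .
\]
For sampled models, $(\hat\ell_i,\hat e_i)$ is an average of $b$ i.i.d.\ pairs, so Lemma~\ref{lem:stability} gives $\EE\hat\ell_i(v_i)\ge\frac13\EE\ell_i(v_i)-\frac1{3\lambda}\EE\|\hat e_i\|^2$. For exact models this is trivial. Hence
\[
\cM(u)\ge\frac13Q(u)-\frac{4\cV}{3\lambda}-\sqrt{\cV'}\,\|u\|\ge\frac14Q(u)-\frac{2\cV}{\lambda}-\frac{12\cV'}{\mu},
\]
where we used $\sqrt{\cV'}\|u\|\le\frac\mu{48}\|u\|^2+\frac{12}{\mu}\cV'$. Set
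\[
\cE=\frac{2\cV}\lambda+\frac{12\cV'}\mu+\frac\Gamma{1000},\qquad \Psi=\cM+\cE .
\]
Then
\begin{equation}\label{eq:psi}
\Psi(0)\le\cE,\qquad \Psi(u)\ge\frac{Q(u)}4+\frac{\Gamma}{1000}\quad\text{for all }u.
\end{equation}

\emph{Step 3: the server steps.}
Condition on the past and let $u=y^k-\bar p$. With exact local solutions, $g^k$ would be the mean of the vectors $\lambda(u-v_i)$ over the models drawn. For $S=n$ this holds because the $p_i$ average to $\bar p$, and for $S<n$ because they all equal $\bar p$. This mean is unbiased for $\nabla\Psi(u)$. By independence and \eqref{eq:sampling}, its variance is at most
\[
\frac{\lambda^2}{P}\cdot\avg\EE\|v_i-u\|^2\le\frac{2\lambda}{P}Q(u)\le\frac{8\lambda}{P}\Psi(u).
\]
For exact models the variance is zero. Next, \eqref{eq:solver} and \eqref{eq:psi} give
\begin{equation}\label{eq:inexact}
\avg\EE\|\tilde\pi_i-\pi_i\|^2\le2\eta\Big(\|\bx-\bp\|^2+\avg\EE\|v_i\|^2\Big)\le\frac{4\eta}{\mu}\big(\Gamma+Q(u)\big)\le\frac{4000\eta}{\mu}\Psi(u).
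\end{equation}
So inexactness changes $g^k$ by a vector whose second moment is at most $4000\eta\lambda^2\Psi(u)/\mu\le10^{-5}\mu\Psi(u)$.

Let $a=10^{-5}\mu T$. Then $\gamma=1/(42aT)$, and \eqref{eq:cond} gives $a\ge8\lambda/P$ and $aT\ge\lambda$. Lemma~\ref{lem:agd}, applied to the iterates translated by $-\bar p$, yields
\begin{equation}\label{eq:afteragd}
\EE\Psi(w^T-\bar p)\le6\cE+252\cdot10^{-5}\mu\|\bar x-\bar p\|^2\le6\cE+0.00504\,\Gamma .
\end{equation}

\emph{Step 4: the output.}
Condition on $u=w^T-\bar p$. The mean of the $v_i$ minimizes the average squared distance to them, so the exact solutions satisfy $\EE D_\Phi((\pi_i)_i,\bp)\le Q(u)\le4\Psi(u)$. The function $D_\Phi(\cdot,\bp)$ is nonnegative and $(\Lm+\lambda)$-smooth. By \eqref{eq:selfbound} and \eqref{eq:inexact},
\[
\EE\big[D_\Phi(\bx^+,\bp)\mid u\big]\le8\Psi(u)+\frac{4000\eta(\Lm+\lambda)}{\mu}\Psi(u)\le9\Psi(u).
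\]
Together with \eqref{eq:afteragd}, this gives the bound $54\cE+0.04536\,\Gamma$, which implies the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Condition on $x^t$ and the shifts, and apply Lemma~\ref{lem:stage} with $\bp=\bx^*$. Then $\hat e_i=\nabla\varphi_i^t(x^*)$ and $D_\Phi(\bx,\bx^*)=\Delta(x^t)$.

If $S=n$, then $x^{t+1}$ is the mean of all $x_i^+$. If $S<n$, it is their mean over an independent uniform subset, so $\EE\Delta(x^{t+1})\le\avg\EE\Delta(x_i^+)$ by convexity. In both cases Lemma~\ref{lem:consensus} and Assumption~\ref{ass:key} give
\[
\EE\Delta(x^{t+1})\le\Big(\frac1{10}+\frac{108A}{\lambda}+\frac{648A'}{\mu}\Big)\EE\Delta(x^t)+\frac{2\zeta^2+108D_1}{\lambda}+\frac{648D_1'}{\mu}.
\]
The factor in parentheses is at most $1/2$. Unrolling the recursion proves the theorem. \qed

\section{Proofs for Section~\ref{sec:data}}

\subsection*{Proof of Lemma~\ref{lem:consensus}}

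Let $F=\avg f_i(x_i)$ and $V=V(\bx)$. The vectors $x_i-\bar x$ sum to zero, so convexity and the Cauchy--Schwarz inequality give
\[
F\ge f(\bar x)+\avg\ip{\nabla f_i(\bar x)-\nabla f(\bar x)}{x_i-\bar x}\ge f(\bar x)-\zeta\sqrt V .
\]
The first claim follows from $\zeta\sqrt V\le\frac\lambda2V+\frac{\zeta^2}{2\lambda}$. The vectors $\nabla f_i(x^*)$ also sum to zero, so
\[
F-f(x^*)=\avg D_{f_i}(x_i,x^*)+\avg\ip{\nabla f_i(x^*)}{x_i-\bar x}\le\avg D_{f_i}(x_i,x^*)+\zeta\sqrt V .
\]
The second claim follows from $2\zeta\sqrt V\le\frac\lambda2V+\frac{2\zeta^2}{\lambda}$.

If $S<n$, each $f-f_i$ is $\zeta$-Lipschitz, and these functions sum to zero at $\bar x$. Hence $\avg f(x_i)\le F+\zeta\sqrt V$, and the same argument applies. \qed

\subsection*{Proof of Lemma~\ref{lem:stability}}

Replace $(\ell_1,e_1)$ by an independent copy $(\ell_1',e_1')$, and let $v'$ be the new minimizer. Let $R$ be the part common to the two objectives, which is $\lambda$-strongly convex. The optimality conditions are
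\[
b\nabla R(v)=-\nabla\ell_1(v)-e_1,\qquad b\nabla R(v')=-\nabla\ell_1'(v')-e_1'.
\]
Therefore $\lambda b\|v-v'\|\le\|\nabla\ell_1(v)\|+\|\nabla\ell_1'(v')\|+\|e_1-e_1'\|$. By symmetry, $\EE\ell_1(v)=\EE\ell_1'(v')=\EE\hat\ell(v)$. Also $\EE\|e_1-e_1'\|^2\le2b\,\EE\|\hat e\|^2$. Squaring and using \eqref{eq:selfbound},
\[
\lambda^2b^2\,\EE\|v-v'\|^2\le12\Lm\EE\hat\ell(v)+6b\,\EE\|\hat e\|^2 .
\]
The point $v'$ has the law of $v$ and is independent of $\ell_1$. By \eqref{eq:selfbound} and $\lambda b\ge6\Lm$,
\[
\EE\ell(v)=\EE\ell_1(v')\le2\EE\ell_1(v)+\Lm\EE\|v-v'\|^2\le\Big(2+\frac13\Big)\EE\hat\ell(v)+\frac1\lambda\EE\|\hat e\|^2 .
\]
This proves the lemma. \qed

\section{Proofs for Section~\ref{sec:shifts}}

\subsection*{Proof of Lemma~\ref{lem:shifts}}

In Case I, $\nabla\varphi_i^t(x^*)$ has mean $\nabla f_i(x^*)$, and its variance averaged over $i$ is $\sigma_*^2/b$. The means average to zero and have mean square at most $\zeta^2$.

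For Case II, \eqref{eq:coco} shows that the variance of $\nabla f_\xi(x)$, averaged over the workers, is at most $4\Lm\Delta(x)+2\sigma_*^2$. By \eqref{eq:sampling}, a pooled gradient at $x$ is thus an unbiased estimate of $\nabla f(x)$ with variance at most
\begin{equation}\label{eq:pooled}
\frac{4\Lm\Delta(x)+2\sigma_*^2}{S\tau}+\frac{\zeta^2}{S}\one_{S<n}.
\end{equation}
We have $\EE_t\nabla\varphi_i^t(x^*)=d_i+e$, where
\[
d_i=\nabla f_i(x^*)-\big(\nabla f_i(x^t)-\nabla f(x^t)\big),\qquad e=h^t-\nabla f(x^t).
\]
The $d_i$ sum to zero, so \eqref{eq:key2} follows from \eqref{eq:pooled} divided by $r$. Moreover, $\avg\|d_i+e\|^2\le4\zeta^2+\|e\|^2$. By \eqref{eq:coco}, the conditional variance of $\nabla\varphi_i^t(x^*)$ is at most $2\Lm D_{f_i}(x^t,x^*)/b$. Adding these bounds gives \eqref{eq:key1}. \qed

\subsection*{Proof of Lemma~\ref{lem:linear}}

Let $\bp$ minimize $\Phi$. Then $D_\Phi(\cdot,\bp)=\Phi-\min\Phi$, and $\EE\hat e_i=\nabla f_i(p_i)+\lambda(p_i-\bar p)=0$. Hence $\cV'=0$, and \eqref{eq:coco} gives
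\[
\cV\le\frac{2\Lm}{b}\cdot\avg D_{f_i}(x_i,p_i)\le\frac{2\Lm}{b}D_\Phi(\bx,\bp).
\]
Lemma~\ref{lem:stage} gives the contraction factor $\frac1{10}+\frac{216\Lm}{\lambda b}\le\frac15$. \qed

\section{Special Cases: Proofs}

\subsection{Reductions and parameters}\label{app:params}

\paragraph{The weakly convex case.}
Add $\frac\mu2\|x-x^0\|^2$, with $\mu=\eps/R_0^2$, to every loss and solve the new problem to accuracy $\eps/2$. This gives accuracy $\eps$ for $f$. The smoothness constants at most double, and $\zeta$ is unchanged. The new minimizer $x'$ has $\Delta(x')\le\eps/2$, so by \eqref{eq:coco} the average variance at $x'$ is at most $2\sigma_*^2+2\Lm\eps$. Thus the quantities \eqref{eq:params} grow by constant factors only. From now on $\mu>0$.

\paragraph{Parameters for sampled models.}
We will take $\lambda=10^4\Lm/b$ with $1\le b\le\km$. By \eqref{eq:localcost}, there is $\Lambda=\cO(\log(2\km))$, $\Lambda\ge1$, such that one model can be formed and solved with $\Lambda b$ gradient evaluations. We choose $\Lambda$ so that this remains true for $4\Lm$-smooth losses.

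In each theorem we prove the bound with $\tau\sqrt\kappa$ unconditionally. It implies the full statement if $Z>\sqrt\kappa$. It also does so if $\tau<\Lambda$, since then $\tau\sqrt\kappa\le\Lambda\sqrt{\km}$. For the second entry of the minimum we may therefore assume $Z\le\sqrt\kappa$ and $\tau\ge\Lambda$. Put
\begin{equation}\label{eq:choice}
\tau'=\Big\lfloor\frac\tau\Lambda\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\tau',\frac{\km}{\max\{1,Z^2\}}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac{\tau'}b\Big\rfloor,\qquad\lambda=\frac{10^4\Lm}{b}.
\end{equation}
Then $b,q\ge1$, each server step fits into one round, and
\begin{equation}\label{eq:choiceprops}
\lambda\ge10^4\max\Big\{\mu,\frac{\zeta^2}{\eps},\frac{\Lm}{\tau}\Big\},\qquad
\tau\sqrt{\frac\lambda\mu}=\tO\big(\tau+\tau Z+\sqrt{\tau\km}\big),\qquad
\frac{\tau\lambda}{q}=\tO(\Lm).
\end{equation}
We always take the smallest integer $T$ allowed by \eqref{eq:cond}.

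\subsection{Proof of Theorem~\ref{thm:sum}}

Let $\mu'=2\mu+\Lm/(nm)$. Then
\begin{equation}\label{eq:muprime}
\mu'\le3L,\qquad \frac{\Lm}{n\mu'}\le m,\qquad m\sqrt{\frac{\mu'}{\mu}}=\cO\Big(m+\sqrt{\frac{m\km}{n}}\Big).
\end{equation}
Adding a quadratic with Hessian $\mu'I$ to all losses of a worker makes them at most $4\Lm$-smooth. Their mean becomes $\mu'$-strongly convex and at most $4L$-smooth.

\paragraph{The minibatch bound.}
Consider $f+\frac{\mu'}2\|\cdot-y'\|^2$ for a given $y'$. In this paragraph, $f$, $f_\xi$ and $\Delta$ refer to this regularized problem. Given $x$, compute $\nabla f(x)$ in $\cO(m+\tau)$ iterations. Estimate $\nabla f(y)$ by averaging $\nabla f_\xi(y)-\nabla f_\xi(x)+\nabla f(x)$ over $\tau$ samples per worker. By \eqref{eq:coco}, the variance is at most $\frac{16\Lm}{n\tau}(\Delta(y)+\Delta(x))$.

Lemma~\ref{lem:minibatch} with $\omega=\Delta(x)$ therefore reduces the expected suboptimality by a factor of $5$ in $\cO(m+\tau\sqrt{L/\mu'})$ iterations. Repeating this $\tO(1)$ times gives the procedure required in Fact~\ref{fact:appa}, which is called $\tO(\sqrt{\mu'/\mu})$ times. By \eqref{eq:muprime}, the total cost is $\tO(m+\sqrt{m\km/n}+\tau\sqrt\kappa)$.

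\paragraph{The local bound for $\tau<m$.}
Use \eqref{eq:choice}, and apply Fact~\ref{fact:appa} to $\Phi$, which is $\mu$-strongly convex in the norm $\|\bx\|$. The linear combinations in that method act on each worker's coordinates separately, so they need no communication.

A subproblem $\Phi+\frac{\mu'}2\|\cdot-\mathbf y\|^2$ is the penalized objective of the losses $f_{ij}+\frac{\mu'}2\|\cdot-y_i\|^2$. We have $\lambda\ge\mu'$ by \eqref{eq:choiceprops} and $\tau<m$. Also $\lambda b\ge2160\cdot4\Lm$. So Lemma~\ref{lem:linear} applies with $(\mu',4\Lm)$ in place of $(\mu,\Lm)$, and $\tO(1)$ stages give the required procedure. Including the full local gradients for the shifts, one stage costs
\[
\cO\Big(m+\tau\sqrt{\frac{\lambda}{\mu'}}+\frac{\tau\lambda}{nq\mu'}\Big)=\tO\Big(m+\tau\sqrt{\frac\lambda{\mu'}}\Big)
\]
iterations, by \eqref{eq:choiceprops} and \eqref{eq:muprime}.

Lemma~\ref{lem:consensus} and $\Phi(\bx^*)=f(x^*)$ give $f(x^*)-\frac{\zeta^2}{2\lambda}\le\min\Phi\le f(x^*)$. Hence the initial suboptimality in $\Phi$ is at most $\Delta(x^0)+\eps$. By the same lemma, $\EE\Phi(\bx)-\min\Phi\le\eps/2$ implies $\EE\Delta(\bar x)\le\eps$. The total cost is
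\[
\tO\Big(m\sqrt{\frac{\mu'}\mu}+\tau\sqrt{\frac\lambda\mu}\Big)=\tO\Big(m+\sqrt{\frac{m\km}{n}}+\tau Z+\sqrt{\tau\km}\Big).
\]

\paragraph{The local bound for $\tau\ge m$.}
Run {\tt A-Local-Prox} with exact models and $\lambda=\mu+10^3\zeta^2/\eps+m\Lm/\tau^2$. Assumption~\ref{ass:key} holds with $A=A'=D_1'=0$ and $D_1=\zeta^2$. Theorem~\ref{thm:main} gives accuracy $\eps$ after $\tO(\sqrt{\lambda/\mu})$ server steps. Since $Z\le\sqrt\kappa$, we have $\lambda=\cO(\Lm)$, so each step takes $\tO(\tau)$ iterations by \eqref{eq:localcost}. The total is $\tO(\tau+\tau Z+\sqrt{m\km})$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Put $N'=N+\tau Z^2\one_{S<n}$.

\paragraph{The minibatch bound.}
By \eqref{eq:pooled}, pooled gradients satisfy the hypothesis of Lemma~\ref{lem:minibatch} with $\omega=\eps$ and $B=\cO(\mu N'/(S\tau))$. Applying that lemma $\tO(1)$ times in succession gives accuracy $\eps$ in $\tO(\tau\sqrt\kappa+N'/S)$ iterations.

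\paragraph{The local bound.}
Run {\tt A-Local-Prox} with \eqref{eq:choice} and the shift of Case II. By Lemma~\ref{lem:shifts}, some $r=\cO(1+N'/(S\tau))$ ensures $A'\le\mu/3240$ and $D_1'\le\mu\eps/4000$. Then $\lambda\ge540A$, and Theorem~\ref{thm:main} gives
\[
\EE\Delta(x^t)\le2^{-t}\Delta(x^0)+\frac{868\zeta^2}{\lambda}+\frac{1512D_1'}{\mu}\le2^{-t}\Delta(x^0)+\frac\eps2 .
\]
So $\tO(1)$ stages suffice, each of $\tau(r+T+1)$ iterations. By \eqref{eq:choiceprops}, $\tau\lambda/(P\mu)$ is $\tO(\km/n)$ if $S=n$, and $\tO((\tau+\tau Z^2+\km)/S)$ otherwise. The total is $\tO(\tau+N'/S+\tau Z+\sqrt{\tau\km})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use randomly rotated chain functions with flat regions, as in \cite{WS16,graph,WBSS}. Splitting a chain into odd and even links goes back to \cite{AS}, and random allocation of its pieces is used in \cite{lee}.

Translate so that $x^0=0$, and replace each loss by $\eps^{-1}f_\xi(\sqrt{\eps/\mu}\,x)$. The target accuracy becomes $1$. The parameters $L,\Lm,\zeta$ become $\kappa,\km,Z$, and the bound on $\sigma_*^2$ becomes $N-\km$. In part (b) the latter is at least $\max\{\km,N/2\}$. Let $\iota=1$ in the strongly convex case and $\iota=0$ in the weakly convex case. It suffices to construct $\iota$-strongly convex instances with a minimizer in the unit ball. We treat the sets of active workers as part of the seed. Recall that $K\ge\tau$.

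\subsection{One-dimensional instances}

Take losses $32x^2-\xi x$ and a hidden sign $\theta$. If the overall mean of $\xi$ is within $16$ of $48\theta$, then $\theta x^*\in[\frac12,1]$, and every $x$ with $\theta x\le0$ has $\Delta(x)\ge8$. On such an instance the sign of the output equals $\theta$ with probability at least $7/8$.

\emph{Finite sums.} Let $\xi_{ij}=48\theta+\varsigma(\omega_{ij}-\frac1m\sum_{j'}\omega_{ij'})$, with independent standard Gaussians $\omega_{ij}$. All $f_i$ coincide. If $K<m$, each worker sees at most $m-1$ of its coefficients. By exchangeability we may reveal them in the order $\xi_{i1},\xi_{i2},\dots$, whichever new indices are requested. The first $m-1$ coefficients form a Gaussian vector with nonsingular covariance proportional to $\varsigma^2$. As $\varsigma\to\infty$, the total variation distance between the cases $\theta=\pm1$ tends to zero, a contradiction. So $K\ge m$.

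\emph{Expectations.} Let $\xi\sim\mathcal N(48\theta,N/2)$ on every worker. The algorithm sees at most $SK$ samples, each contributing $\cO(1/N)$ to the Kullback--Leibler divergence between the two cases. Pinsker's inequality gives $K=\Omega(N/S)$.

\emph{Sampling of workers.} Let $n\ge Z^2$. We may assume $Z\ge200$, since $K\ge\tau$. Give worker $i$ a single loss, with independent $\xi_i\in\{\pm Z/2\}$ of mean $48\theta$. Assumption~\ref{ass:zeta} holds. By Chebyshev's inequality, the average of the $\xi_i$ is within $16$ of $48\theta$ with probability at least $1-1/1024$. So the algorithm identifies $\theta$ with probability at least $3/4$. It sees at most $SK/\tau$ of the $\xi_i$, each contributing divergence $\cO(1/Z^2)$. Hence $K=\Omega(\tau Z^2/S)$.

\subsection{Chain instances}

\paragraph{The chain.}
Let $\chi(a)$ equal $0$ for $a\le0$, $a^2/2$ for $a\in[0,1]$, and $a-\frac12$ for $a\ge1$. Fix integers $M,s\ge1$ and a uniformly random orthonormal frame $u_1,\dots,u_M$ in $\R^d$. Put $\delta=1/(3M^{3/2})$, $t_0=M^{-1/2}$ and $t_l=\ip{u_l}{x}$. Define the \emph{links}
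\[
\phi_l(x)=\frac9M\,\chi\Big(\frac{t_{l-1}-t_l}{\delta}-1\Big),\qquad \phi_J=\sum_{l\in J}\phi_l\quad\text{for }J\subseteq[M].
\]
The difference operator has norm at most $2$. So each $\phi_J$ is convex, $324M^2$-smooth and $G$-Lipschitz with $G=54M$. Also $\phi_J(0)\le27$. All links vanish at the unit vector $x^\circ=t_0\sum_lu_l$. If $|t_M|\le\delta/2$, the arguments of $\chi$ have mean at least $3/2$, so $\phi_{[M]}(x)\ge9$ by Jensen's inequality.

To handle queries of large norm, let $\varpi(x)=2Gs\,\chi(\|x\|/s-1)$ and
\[
\psi_J=\phi_J+Gs\,\chi\Big(\frac{\varpi-\phi_J}{Gs}\Big).
\]
This is a convex, coordinatewise nondecreasing function of $(\phi_J,\varpi)$, so it is convex. Its gradient is a convex combination of $\nabla\phi_J$ and $\nabla\varpi$, so it is $2G$-Lipschitz. The function $\chi$ is $1$-smooth, $\varpi$ is $(2G/s)$-smooth, and $\varpi-\phi_J$ is $3G$-Lipschitz. Hence
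\begin{equation}\label{eq:capsmooth}
D_{\psi_J}(x,y)\le D_{\phi_J}(x,y)+D_\varpi(x,y)+\frac{9G}{2s}\|x-y\|^2\le D_{\phi_J}(x,y)+\frac{11G}{2s}\|x-y\|^2 .
\end{equation}
We have $\psi_J\ge\phi_J$, with equality on the unit ball. If $\|x\|\ge5s$, then $\varpi-\phi_J\ge G(\|x\|-3s)-27\ge Gs$. There $\psi_J=\varpi-Gs/2\ge9$, independently of $J$ and of the frame.

\paragraph{The split instance.}
Let $s=1$ and $M=\lfloor\min\{\sqrt\kappa,Z\}/216\rfloor$. Every loss of worker $i$ equals $\psi_{J_i}+\frac\iota2\|x\|^2$, where $J_i$ consists of the links with the parity of $i$. By \eqref{eq:capsmooth} these losses are $\kappa$-smooth. Also $\|\nabla f_i-\nabla f\|\le4G\le Z$ and $\sigma_*=0$. Each parity is held by at least a third of the workers.

\paragraph{The shared instance.}
Let $s=\min\{\tau,m\}$ in part (a) and $s=\tau$ in part (b). Let $M=\lfloor\min\{\sqrt\kappa,\sqrt{\km/s}\}/216\rfloor$. Assign each link independently and uniformly to one of the sets $J_1,\dots,J_s$. All workers hold the same losses, with mean
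\[
f=\sum_{j=1}^s\psi_{J_j}+\frac\iota2\|x\|^2 .
\]
In part (a), take $\lfloor m/s\rfloor$ copies of each $\psi_{J_j}$, scaled by $m/\lfloor m/s\rfloor\le2s$, and fill up with zero functions. In part (b), a sample is $s\psi_{J_j}$ for a uniform $j$, and we reveal the indices $j$ as part of the seed. In both parts add $\frac\iota2\|x\|^2$ to every loss.

By \eqref{eq:capsmooth} the losses are $\km$-smooth. Summing \eqref{eq:capsmooth} over $j$ shows that $f$ is $\kappa$-smooth. Clearly $\zeta=0$. In part (b), \eqref{eq:selfbound} bounds the variance at $x^*$ by $2\km\sum_j\psi_{J_j}(x^*)\le2\km f(x^\circ)\le\km$, which is admissible.

\medskip
We use each instance only if its $M$ is positive. In both, $f\ge\frac13\phi_{[M]}+\frac\iota2\|x\|^2$ and $f(x^\circ)=\iota/2$. So there is a minimizer in the unit ball, and
\begin{equation}\label{eq:gap}
\Delta(x)\ge\tfrac52\qquad\text{whenever }|t_M|\le\delta/2\ \text{ or }\ \|x\|\ge5s .
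\end{equation}

\paragraph{The truncated run.}
Give each worker a \emph{level}, initially $0$. Suppose a worker at level $\ell$ queries a loss built from $\psi_J$. Answer with $\psi_{J\cap[\ell+1]}$ in place of $\psi_J$. If $\ell+1\in J$, the worker \emph{passes} link $\ell+1$ and its level increases by one. After each round, raise all levels to their maximum. Let $\ell_{\rm fin}$ be the final level, which we also assign to the output.

\begin{lemma}\label{lem:level}
For large $d$, an algorithm that reaches accuracy $1$ has $\EE\ell_{\rm fin}>M/4$.
\end{lemma}

\begin{proof}
Fix the seed and the assignment of links. A truncated answer involves only $u_1,\dots,u_{\ell'}$, where $\ell'$ is the worker's level after the query. Consider one query, or the output. By induction along its history, the event that it has level $\ell$ is determined by $u_1,\dots,u_\ell$. On that event, so is its point $x$.

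Given these vectors, each $u_l$ with $l>\ell$ is uniform on the unit sphere of their orthogonal complement. Hence $\EE[t_l^2\mid u_1,\dots,u_\ell]\le\|x\|^2/(d-M)$. Apply Markov's inequality and a union bound. With probability at least
\[
1-\frac{100s^2M(nK+1)}{\delta^2(d-M)}\ge\frac34,
\]
every query and the output satisfy either $\|x\|>5s$, or $|t_l|\le\delta/2$ for all $l$ above their level $\ell$. In the first case the answer does not depend on $J$. In the second case, all links $l\ge\ell+2$ vanish at $x$ together with their gradients. So on this event the truncated run coincides with the true run.

If $\EE\ell_{\rm fin}\le M/4$, then $\ell_{\rm fin}<M$ with probability at least $3/4$. By \eqref{eq:gap}, the true output then has $\Delta\ge5/2$ with probability at least $1/2$. Thus $\EE\Delta>1$ on some instance, a contradiction.
\end{proof}

\paragraph{Progress in the split instance.}
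No worker holds two consecutive links, so $\ell_{\rm fin}\le K/\tau$. Lemma~\ref{lem:level} gives $K>\tau M/4$. Together with $K\ge\tau$, which covers $M=0$, we obtain
\begin{equation}\label{eq:lb1}
K=\Omega\big(\tau\min\{\sqrt\kappa,Z\}\big).
\end{equation}

\paragraph{Progress in the shared instance.}
Fix the frame and the seed. Let $\ell$ be the level at the start of a round of the truncated run. That level and the whole past are determined by the assignments of links $1,\dots,\ell+1$. Conditionally on these, the later assignments are still independent and uniform.

To gain $k+1$ levels in this round, a worker must pass links $\ell+2,\dots,\ell+k+1$ at $k$ of its $\tau$ steps. Each set of $k$ steps is compatible with at most one assignment of these links. Indeed, proceed step by step. The query is determined by the previous answers. A pass identifies the set containing the next link. Whether or not there is a pass, the truncated answer is then determined.

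The probability of gaining at least $k+1$ levels is thus at most
\[
\binom\tau k s^{-k}\le\Big(\frac{e\tau}{ks}\Big)^k\le2^{-k}\qquad\text{for }k\ge6\tau/s .
\]
Put $k_0=\lceil6\tau/s+\log_2S\rceil$. By a union bound over the active workers, the expected gain of the round is at most
\[
1+k_0+\sum_{k>k_0}S2^{-k}\le k_0+2\le\frac{10\tau}{s}\log_2(2S).
\]
Hence $\EE\ell_{\rm fin}\le10K\log_2(2S)/s$. Lemma~\ref{lem:level} and $K\ge\tau\ge s$ give
\begin{equation}\label{eq:lb2}
K=\Omega\left(\frac{\min\{s\sqrt\kappa,\sqrt{s\km}\}}{\log(2S)}\right).
\end{equation}
The numerator equals $\min\{\tau\sqrt\kappa,\sqrt{s\km}\}$. This is clear for $s=\tau$, and follows from $\km\le m\kappa$ for $s=m$.

Finally, add \eqref{eq:lb1}, \eqref{eq:lb2} and the one-dimensional bounds, and use $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$. This proves both parts. \qed

\section{Basic Facts}\label{app:facts}

If $h\ge0$ is $\beta$-smooth, then
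\begin{equation}\label{eq:selfbound}
\|\nabla h(y)\|^2\le2\beta h(y),\qquad h(x)\le2h(y)+\beta\|x-y\|^2 .
\end{equation}
The first inequality follows by taking a gradient step. The second follows from the first, smoothness and Young's inequality. Convexity and smoothness of the losses give
\begin{equation}\label{eq:coco}
\EE_{\xi\sim\mathcal D_i}\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le2\Lm D_{f_i}(x,y),\qquad \avg D_{f_i}(x,x^*)=\Delta(x).
\end{equation}
Let $X_1,\dots,X_n$ be independent random vectors, and let $\mathcal S$ be an independent uniform subset of size $S$. For every fixed vector $z$,
\begin{equation}\label{eq:sampling}
\mathrm{Var}\Big(\frac1S\sum_{i\in\mathcal S}X_i\Big)\le\frac1{Sn}\sum_{i=1}^n\Big(\mathrm{Var}(X_i)+\one_{S<n}\|\EE X_i-z\|^2\Big).
\end{equation}

\begin{fact}[{\cite[Thm.~2.1]{katyusha}}]\label{fact:katyusha}
Let $h$ be the mean of $b$ convex $\Lm$-smooth functions plus a known $\lambda$-strongly convex quadratic. For any $C\ge2$, {\tt Katyusha} reduces the suboptimality in $h$ by the factor $C$ in expectation, using $\cO((b+\sqrt{b\Lm/\lambda})\log C)$ gradients of the summands.
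\end{fact}

\begin{fact}[{\cite[Thm.~1.1]{frostig}}]\label{fact:appa}
Let $h$ be $\mu$-strongly convex and let $\mu'\ge2\mu$. Suppose that, for any $y$, a procedure returns a point whose expected suboptimality in $h+\frac{\mu'}2\|\cdot-y\|^2$ is at most that of $y$ divided by $4((2\mu'+\mu)/\mu)^{3/2}$. Then, for any $C\ge2$, the accelerated approximate proximal point method reduces the suboptimality in $h$ by the factor $C$ in expectation. It uses $\cO(\sqrt{\mu'/\mu}\,\log C)$ calls of the procedure, and otherwise only fixed linear combinations of its iterates.
\end{fact}

\section{Technical Lemmas}\label{app:tech}

The next lemma adapts the analysis of accelerated stochastic gradient methods \cite{lan,WS21} to relative noise together with a small bias.

\begin{lemma}\label{lem:agd}
Let $\Psi\ge0$ be convex and $\beta$-smooth. Let $w^k,y^k,z^k$ follow lines 3 and 6 of Algorithm~\ref{alg:stage}, with $w^0=z^0$ and $g^k=\nabla\Psi(y^k)+\nu^k+\rho^k$. Suppose that, conditionally on the past,
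\[
\EE\nu^k=0,\qquad \EE\|\nu^k\|^2\le a\Psi(y^k),\qquad \EE\|\rho^k\|^2\le\frac aT\Psi(y^k).
\]
If $aT\ge\beta$ and $\gamma=1/(42aT)$, then
\[
\EE\Psi(w^T)\le6\Psi(0)+\frac{252a}{T}\|w^0\|^2 .
\]
\end{lemma}

\begin{proof}
Put $W_k=k(k+1)/2$. Fix $k$, and write $\alpha=k+1$ and $p=z^{k+1}-z^k$. Then $\alpha^2\le2W_{k+1}$ and $w^{k+1}-y^k=\alpha p/W_{k+1}$. Hence $W_{k+1}\|w^{k+1}-y^k\|^2\le2\|p\|^2$.

We have $W_{k+1}w^{k+1}=W_kw^k+\alpha z^{k+1}$. Apply smoothness at $y^k$, and then convexity at the points $w^k$ and $0$:
\[
W_{k+1}\Psi(w^{k+1})\le W_k\Psi(w^k)+\alpha\Psi(0)+\alpha\ip{\nabla\Psi(y^k)}{z^{k+1}}+\beta\|p\|^2 .
\]
The update of $z^k$ and Young's inequality give
\begin{align*}
\alpha\ip{g^k}{z^{k+1}}&=\frac{\|z^k\|^2-\|z^{k+1}\|^2-\|p\|^2}{2\gamma},\\
-\alpha\ip{\nu^k+\rho^k}{z^{k+1}}&\le-\alpha\ip{\nu^k}{z^k}+\frac{\|z^k\|^2}{2\gamma T}+\frac{\gamma T\alpha^2}{2}\|\rho^k\|^2+\gamma\alpha^2\|\nu^k+\rho^k\|^2+\frac{\|p\|^2}{4\gamma}.
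\end{align*}
The term $\ip{\nu^k}{z^k}$ has mean zero. The two terms quadratic in the errors have total expectation at most $9\gamma aW_{k+1}\EE\Psi(y^k)$. By \eqref{eq:selfbound}, this is at most
\[
18\gamma a\,\EE\big[W_{k+1}\Psi(w^{k+1})+\beta\|p\|^2\big].
\]
Now $18\gamma a\le1/(2T)$, and the total coefficient of $\|p\|^2$ is at most $\frac32\beta-\frac1{4\gamma}\le0$. So $E_k=\EE[W_k\Psi(w^k)+\|z^k\|^2/(2\gamma)]$, which is finite by induction, satisfies
\[
\Big(1-\frac1{2T}\Big)E_{k+1}\le\Big(1+\frac1T\Big)E_k+(k+1)\Psi(0).
\]
Since $(1+\frac1T)^T(1-\frac1{2T})^{-T}\le6$, we get $E_T\le3\|w^0\|^2/\gamma+6W_T\Psi(0)$. Divide by $W_T\ge T^2/2$.
\end{proof}

\begin{lemma}\label{lem:minibatch}
Let $f$ be $L$-smooth and $\mu$-strongly convex. Suppose that for every $y$ we have an unbiased estimator of $\nabla f(y)$ with variance at most $B(\Delta(y)+\omega)$, where $\omega\ge0$. Then $\cO(\sqrt{L/\mu}+B/\mu)$ evaluations lead from any $x$ to a point $x^+$ with $\EE\Delta(x^+)\le(\Delta(x)+\omega)/10$.
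\end{lemma}

\begin{proof}
Let $\Psi(u)=\Delta(x^*+u)+\omega/100$. Take the smallest $T$ for which $a=10^{-5}\mu T$ satisfies $a\ge100B$ and $aT\ge L$. Start the recursion at $x$, and apply Lemma~\ref{lem:agd} with $\rho^k=0$ to the iterates translated by $-x^*$. Since $\|x-x^*\|^2\le2\Delta(x)/\mu$, it gives $\EE\Delta(x^+)\le0.06\,\omega+0.00504\,\Delta(x)$.
\end{proof}

\end{document}
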